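\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\CUT}{\mathrm{CUT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Likelihood training of modular restricted Boltzmann machines at low load:\\ Hebb's rule and a threshold for competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A modular restricted Boltzmann machine consists of $L$ modules, each with $N$ binary and $K$ Gaussian neurons, whose hidden layers interact through an $L\times L$ matrix. Agliari, Lepre and Roscani asked whether supervised training finds the Hebbian weights and the antagonistic coupling that are usually set by hand. We answer for the exact gradient of their loss, the quantity that contrastive divergence approximates. For nearly orthogonal archetypes, accurate empirical moments and $K/N\to0$, the optimal weights become Hebbian in mean absolute error. In the same limit, the modules remain coupled if and only if the label correlations lie outside the cut polytope, that is, violate a Bell inequality. For labels built with inhibition $\lambda$, this never happens when $L$ is even, and for odd $L$ it happens exactly when $\lambda>1/(L+\sqrt{L+1})$. Above this threshold we find the learnt inhibition explicitly, and it is smaller than $\lambda$. For positive $\lambda$ in the interior of the decoupled phase and random archetypes with $\ln N\ll K\ll N$, the normalised coupling is $(1+o(1))\ln K/N$. Within $o(N/\ln^2K)$ Gibbs sweeps the trained machine then disentangles a mixture with probability at most $L!/L^L+o(1)$. Decoupling also holds for structured data: if all modules have the same visible--hidden moments, the label correlations are interior to the polytope and the optimum exists, then the inter-module couplings are $O(K/N)$.
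\end{abstract}

\section{Introduction}

Hebb's rule gives the couplings of a Hopfield model (HM) in closed form \cite{Hopfield}, whereas a Boltzmann machine finds its couplings by descending a Kullback--Leibler divergence \cite{AHS}. A restricted Boltzmann machine (RBM) with Gaussian hidden neurons becomes an HM when those neurons are integrated out \cite{Barra}, so one may ask whether the descent ends at Hebb's rule. In the supervised setting the analytical evidence is local: class averages are approximately stationary under contrastive divergence \cite{Leonelli,Alemanno}. That algorithm replaces the equilibrium average in the gradient by a few Gibbs sweeps \cite{Hinton}, and when sampling is slow the replacement can change the trained machine \cite{DFS}. The likelihood itself has been studied in other settings, among them expansions around principal component analysis \cite{CMS}, a convex relaxation for low-dimensional data \cite{DF}, spherical models \cite{Tulinski}, and multi-species Curie--Weiss models fitted to their own samples \cite{FV,Ballesteros}.

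The question has a second part when several HMs interact. Modules joined by anti-Hebbian couplings can split a mixture of patterns into its constituents \cite{More,Noise}. Agliari, Lepre and Roscani \cite{ALR} trained the dual modular RBM as a classifier, with the coupling between modules frozen at its antagonistic value. They bounded the mean drift of one-step contrastive divergence at the Hebbian weights on a simple task, and tested those weights numerically on a harder task whose inputs are mixtures. They left open the hard task, structured archetypes and, as the most interesting problem, whether the competition between modules can itself be learnt.

In this work we let both the weights and the coupling vary, and we determine the global minimiser of the loss of \cite{ALR} at low load. Hebb's rule is optimal, even when the machine is shown nothing but mixtures. Competition is learnt only when the labels are \emph{frustrated}, meaning that no random vector of signs has their correlations. The reason is that an ordered module can be reversed at no cost. An energy of order $\ln K$ is then enough to make two modules retrieve one archetype with opposite signs part of the time, and this imitates the anticorrelation of the labels. An extensive interaction appears only when this device is exhausted. Such staggered states were identified in \cite{More} as a defect of the hand-built network, and the coexistence of sign combinations is known for weakly coupled Ising blocks \cite{BJS}. We show that they decide the outcome of learning. Our theorems concern the exact gradient, and make no claim about contrastive divergence with a bounded number of sweeps (see Remark~\ref{rem:cd}).

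Section~\ref{sec:model} introduces the machine, the two datasets and the notion of frustration. Section~\ref{sec:results} gives a decoupling bound that assumes nothing about the archetypes, and then solves the learning problem for nearly orthogonal ones. Section~\ref{sec:tasks} specialises to the two classification tasks: we obtain the phase diagram, the size of the residual coupling below the threshold, and the consequence for disentanglement. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{The Model}\label{sec:model}

Fix $L\ge2$. Module $a\in\{1,\dots,L\}$ has a visible layer $\sigma^a\in\{-1,+1\}^N$ and a hidden layer $y^a\in\R^K$. The parameters are matrices $W^a\in\R^{N\times K}$ and a symmetric positive definite matrix $X\in\R^{L\times L}$. The machine has density
\begin{equation}\label{eq:model}
\cP_{W,X}(\sigma,y):=\frac1{Z(W,X)}\exp\Bigl(\sum_a\sigma^a\cdot W^ay^a-\frac N2\sum_{a,b}X_{ab}\,y^a\cdot y^b\Bigr)
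\end{equation}
with respect to the product, over the modules, of counting measure and $(N/2\pi)^{K/2}dy^a$. This is the machine of \cite{ALR} in the variables $z=\kappa\sqrt N\,y$, $W=\beta\kappa w$, $X=\beta\kappa^2x$, where $\kappa$ is a normalisation fixed below. As in the HM--RBM duality, there are no biases and one matrix $X$ serves all hidden indices $\mu$.

Put $u^a:=(W^a)^{\mathsf T}\sigma^a/N$. Given $\sigma$, the vectors $y_\mu=(y^a_\mu)_a$ are independent Gaussians with mean $X^{-1}u_\mu$ and covariance $(NX)^{-1}$. Given $y$, the spins are independent with means $\tanh((W^ay^a)_i)$. A \emph{Gibbs sweep} samples these two laws in turn.

Let $\Xi\in\{-1,+1\}^{N\times K}$ have the archetypes $\xi^1,\dots,\xi^K$ as columns, and let
\[
g(\lambda):=(1+\lambda)I-\lambda\one\one^{\mathsf T},\qquad 0\le\lambda<\frac1{L-1}.
\]
If $W^a=c\,\Xi$ and $c^2X^{-1}=\beta g(\lambda)$, the visible marginal of \eqref{eq:model} is the modular HM with inhibition $\lambda$ at inverse temperature $\beta$; see \eqref{eq:Z}.

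\subsection{Datasets and frustration}\label{sec:data}

A supervised dataset is a probability law $\cQ$ of $(\sigma,y)$. It enters learning only through the moments
\begin{equation}\label{eq:moments}
B^a:=\E_\cQ\bigl[\sigma^a(y^a)^{\mathsf T}\bigr]\in\R^{N\times K},\qquad R_{ab}:=\E_\cQ\bigl[y^a\cdot y^b\bigr].
\end{equation}
We scale the labels so that $R_{aa}=1$.

In the datasets of \cite{ALR}, the entries of $\Xi$ are independent fair signs. Each archetype has a pool of $M$ examples, obtained by flipping its entries independently with probability $(1-r)/2$. To form an item, draw distinct labels $(\mu_1,\dots,\mu_L)$ uniformly, draw an example $\eta^{\mu_a}$ uniformly from each of the corresponding pools, and set
\begin{equation}\label{eq:labels}
y^a=\frac1\kappa\sum_bg_{ab}(\lambda)\,e_{\mu_b},\qquad\kappa:=\sqrt{1+(L-1)\lambda^2},
\end{equation}
where $e_1,\dots,e_K$ is the standard basis. The visible layers are
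\begin{itemize}
\item[] \emph{Simple classification:} $\sigma^a=\eta^{\mu_a}$;
\item[] \emph{Hard classification} ($L$ odd): $\sigma^a=\operatorname{sign}(\sum_b\eta^{\mu_b})$ for every $a$.
\end{itemize}
We draw $P$ independent items and let $\cQ$ be their empirical law, averaged over the permutations of the modules. In both cases $R=g(\lambda)^2/\kappa^2$, that is,
\begin{equation}\label{eq:Rt}
R=R_t:=(1+t)I-t\,\one\one^{\mathsf T},\qquad t=t(\lambda):=\frac{2\lambda-(L-2)\lambda^2}{1+(L-1)\lambda^2}.
\end{equation}
As $\lambda$ goes from $0$ to $1/(L-1)$, so does $t$.

\begin{definition}
The cut polytope is $\CUT:=\operatorname{conv}\{ss^{\mathsf T}:s\in\{-1,+1\}^L\}$. The labels are \emph{frustrated} if $R\notin\CUT$.
\end{definition}

The linear inequalities valid on $\CUT$ are the Bell inequalities for correlations of signs \cite{Pitowsky,DL}. For odd $L$, one of them is $\one^{\mathsf T}R\one\ge1$, since an odd number of signs cannot sum to zero. For $0\le t<1/(L-1)$ we have
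\begin{equation}\label{eq:tc}
R_t\in\CUT\iff t\le t_c:=\frac{\lfloor L/2\rfloor}{\binom L2}=\begin{cases}1/(L-1),&L\text{ even},\\ 1/L,&L\text{ odd}.\end{cases}
\end{equation}
Necessity follows from the inequality just mentioned. For sufficiency, a uniformly random sign vector with $\lfloor L/2\rfloor$ negative entries gives $R_{t_c}$, and independent fair signs give $I$.

\section{Analytical Results}\label{sec:results}

\subsection{Learning rules}

The part of $D_{KL}(\cQ\|\cP_{W,X})/N$ that depends on the parameters is the negative log-likelihood
\begin{equation}\label{eq:loss}
\cL(W,X):=\frac1N\ln Z(W,X)-\frac1N\sum_a\tr\bigl((W^a)^{\mathsf T}B^a\bigr)+\frac12\tr(XR).
\end{equation}
Up to constant learning rates, its gradient flow is
\begin{equation}\label{eq:flow}
\dot W^a_{i\mu}=\E_\cQ[\sigma_i^ay_\mu^a]-\E_\cP[\sigma_i^ay_\mu^a],\qquad
\dot X_{ab}=\E_\cP[y^a\cdot y^b]-\E_\cQ[y^a\cdot y^b].
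\end{equation}
The first equation is the learning rule of \cite{ALR} before its two phases are approximated, and the second is its counterpart for the coupling. Since both layers are observed, $\cL$ is strictly convex. If it has a minimiser $(\hat W,\hat X)$, the flow reaches it from every initial condition (Lemma~\ref{lem:basic}). We call $\hat\cP:=\cP_{\hat W,\hat X}$ the \emph{trained machine}. The difficulty is to identify it, because $Z(W,X)$ cannot be computed for general weights.

\subsection{Decoupling theorem}

Our first result holds at every finite size and allows arbitrary structure in the visible data. We write $\|B\|_*$ for the sum of the singular values of $B$.

\begin{theorem}\label{thm:universal}
Suppose that $B^1=\dots=B^L=:B$, that $R=(1-\gamma)R'+\gamma I$ with $R'\in\CUT$ and $0<\gamma\le1$, and that $\cL$ has a minimiser. Then
\begin{equation}\label{eq:universal}
\max_{a\ne b}|\hat X_{ab}|\le\frac L\gamma\ln\Bigl(\frac2\gamma\Bigr)\frac KN,
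\qquad
\min_a\hat X_{aa}\ge\frac{\|B\|_*^2}N-(L-1)\max_{a\ne b}|\hat X_{ab}|.
\end{equation}
\end{theorem}

The hypothesis on $R$ says that it lies in the relative interior of $\CUT$. For $R_t$ with $0\le t<t_c$ one can take $\gamma=1-t/t_c$. Thus, if $K/N\to0$ while the signal $\|B\|_*^2/N$ stays bounded away from zero, the inter-module couplings become negligible compared with the diagonal ones.

\begin{remark}
For $B=0$ and $R\succ0$ the minimiser is $\hat W=0$, $\hat X=(K/N)R^{-1}$, so the order $K/N$ cannot be improved in general. A minimiser exists exactly when $(B,R)$ is interior to the convex set of attainable moments \cite[Thm.~3.6]{Brown}. As $(0,R)$ is interior, so is $(rB,R)$ for every attainable $(B,R)$ with $R\succ0$ and every $r\in[0,1)$. Averaging $\cQ$ over independent spin flips of arbitrarily small probability therefore guarantees existence.
\end{remark}

\subsection{Exact solution at low load}

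\begin{definition}
The moments $B^1,\dots,B^L$ are \emph{$\delta$-regular with signal $m$} if, for some $\Xi\in\{-1,+1\}^{N\times K}$,
\begin{equation}\label{eq:regular}
K\le\delta N,\qquad\bigl\|\Xi^{\mathsf T}\Xi/N-I\bigr\|_{\rm op}\le\delta,\qquad\max_{a,i,\mu}\bigl|KB^a_{i\mu}-m\,\xi_i^\mu\bigr|\le\delta.
\end{equation}
The pair $(m,R)$ is \emph{admissible} if $m>0$, $R$ is positive definite with unit diagonal, and some random vector $v\in\R^L$ satisfies $\E[vv^{\mathsf T}]=R$ and $\E|v_a|>m$ for every $a$.
\end{definition}

Admissibility is a strict feasibility condition. For $R\succ0$ it holds whenever $0<m<\sqrt{2/\pi}$ (take $v$ Gaussian), and whenever $R\in\CUT$ and $0<m<1$. For $c,v\in\R^L$ define
\begin{equation}\label{eq:reduced}
\phi_{c,X}(v):=\sum_a\ln2\cosh(c_av_a)-\frac12v^{\mathsf T}Xv,\qquad
\ell(c,X):=\sup_v\phi_{c,X}(v)-m\sum_ac_a+\frac12\tr(XR).
\end{equation}
The function $\ell$ is convex and involves neither $N$ nor $K$.

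\begin{theorem}\label{thm:hebb}
Let $(m,R)$ be admissible. Then $\ell$ has a unique minimiser $(c^*,X^*)$, with $c^*_a>0$ and $X^*\succ0$; call its minimum $\ell^*$.
\begin{itemize}
\item[(i)] There are $\delta_0,C>0$, depending only on $(m,R)$, with the following property. For $\delta$-regular moments with signal $m$ and $\delta\le\delta_0$, the loss $\cL$ has a unique minimiser. With $\bar\delta:=\delta\ln(1/\delta)$, it satisfies
\begin{equation}\label{eq:hebb}
\frac1{NK}\sum_{a,i,\mu}\bigl|\hat W^a_{i\mu}-c_a^*\xi_i^\mu\bigr|+\|\hat X-X^*\|\le C\sqrt{\bar\delta},\qquad|\min\cL-\ell^*|\le C\bar\delta .
\end{equation}
\item[(ii)] $X^*$ is diagonal if and only if $R\in\CUT$. In that case $c_a^*=\artanh m$ and $X^*=(m\artanh m)I$.
\end{itemize}
\end{theorem}

Here and below $\|\cdot\|$ is the Frobenius norm. The minimisation in (i) runs over all $NKL$ weights, with no ansatz, and selects Hebb's rule. The estimate also covers small extensive loads, with an error that vanishes with $\delta$. By (ii), throughout the unfrustrated region the limiting parameters are those of $L$ independent HMs at inverse temperature $\artanh(m)/m$, whatever the label correlations. In particular, the polytope in Theorem~\ref{thm:universal} cannot be enlarged.

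\section{The classification tasks}\label{sec:tasks}

The finer results below use one more property of random archetypes. With $s$ uniform on $\{-1,+1\}^K$, it reads
\begin{equation}\label{eq:l1}
\frac1N\sum_i|(\Xi y)_i|\le\E_s|s\cdot y|+\delta|y|\qquad\text{for all }y\in\R^K.
\end{equation}

\begin{proposition}\label{prop:data}
Consider either dataset of Section~\ref{sec:data}, with $0<r<1$ and $0\le\lambda<1/(L-1)$, and put
\[
m=\frac r\kappa\quad\text{(simple)},\qquad
m=\frac r\kappa\bigl(1-(L-1)\lambda\bigr)\,2^{1-L}\binom{L-1}{(L-1)/2}\quad\text{(hard)}.
\]
Then $(m,R)$ is admissible and $B^1=\dots=B^L$. For every $\delta>0$ there is $A=A(\delta,L)$ such that, if
\[
A\ln N\le K\le N/A,\qquad M\ge A\ln N,\qquad P\ge AK\ln N,
\]
then \eqref{eq:regular} and \eqref{eq:l1} hold with probability tending to one as $N\to\infty$.
\end{proposition}

Theorem~\ref{thm:hebb} thus applies to both tasks. On the hard task, the weights recover the archetypes from about $K\ln N$ labelled mixtures, although no unmixed example is ever shown.

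\subsection{Phase diagram}

\begin{theorem}\label{thm:phase}
Let $0<\lambda<1/(L-1)$ and $R=R_{t(\lambda)}$, and let $(m,R)$ be admissible. Then $c^*_a=c$ does not depend on $a$, and $(X^*)^{-1}$ is a positive multiple of $g(\lambda^*)$ for some $\lambda^*$. Put
\[
\lambda_c:=\frac1{L+\sqrt{L+1}}.
\]
\begin{itemize}
\item[(i)] If $L$ is even, or if $L$ is odd and $\lambda\le\lambda_c$, then $\lambda^*=0$.
\item[(ii)] If $L=2n+1$ and $\lambda>\lambda_c$, then $0<\lambda^*<\lambda$. Explicitly, let
\begin{gather*}
S:=\frac{\sqrt L\,(1-(L-1)\lambda)}\kappa,\qquad d:=\sqrt{1-S^2/L^2},\\
v_+:=d\sqrt{\frac n{n+1}}+\frac SL,\qquad v_-:=d\sqrt{\frac{n+1}n}-\frac SL,\qquad\theta_\pm:=\tanh(cv_\pm).
\end{gather*}
Then $c$ is the unique solution of $(n+1)v_+\theta_++nv_-\theta_-=Lm$, and
\begin{equation}\label{eq:lambdastar}
\frac1{\lambda^*}=L-1+\frac{S\,(\theta_++\theta_-)}{v_-\theta_+-v_+\theta_-}.
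\end{equation}
\end{itemize}
\end{theorem}

The inhibition written into the labels is therefore never recovered, and the threshold depends neither on the task nor on the quality of the examples. For $L=3$ it is $\lambda_c=1/5$, which happens to be the value used in the training experiments of \cite{ALR}. For $L=3$, $\lambda=0.3$ and the simple task with $r=0.8$, formula \eqref{eq:lambdastar} gives $\lambda^*\approx0.08$.

\begin{remark}\label{rem:cd}
Short Gibbs chains can behave differently. Take orthogonal archetypes, clean examples and the hand-built parameters $w=\xi$, $x=g(\lambda)^{-1}$ of \cite{ALR}. At zero temperature a Gibbs sweep leaves every item of the simple dataset unchanged, so the contrastive-divergence updates of both $w$ and $x$ vanish. Such a chain never visits the staggered states that govern the likelihood.
\end{remark}

\subsection{Below the threshold}

The trained machine reproduces the moment $\E[y^a\cdot y^b]=-t$ exactly, although its modules decouple in the limit. The next theorem describes how. Let $J(y)$ be the point of $\{\pm e_1,\dots,\pm e_K\}$ closest to $y$, with ties broken in a fixed way, and write $J^a:=J(y^a)$.

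\begin{theorem}\label{thm:log}
Fix $0<m<1$, $0<t<t_c$ and $\epsilon>0$. There are $\delta_1>0$ and $K_1$ such that the following holds whenever $K\ge K_1$, $R=R_t$, $B^1=\dots=B^L$, and \eqref{eq:regular} and \eqref{eq:l1} are satisfied with $\delta\le\delta_1$.
\begin{itemize}
\item[(i)] The off-diagonal entries of $\hat X$ have a common value $\hat q$, and
\[
(1-\epsilon)\frac{\ln K}N\le\hat q\le(1+\epsilon)\frac{\ln K}N.
\]
\item[(ii)] Under $\hat\cP$, each module retrieves one signed archetype:
\[
\E|y^a-J^a|^2\le\epsilon,\qquad\frac1N\E\bigl|\E[\sigma^a\mid y]-m\,\Xi J^a\bigr|^2\le\epsilon.
\]
\item[(iii)] With $\hat\cP$-probability at least $1-\epsilon$, every retrieved archetype is held either by one module or by two modules with opposite signs. For $a\ne b$, $|\hat\cP(J^a=-J^b)-t|\le\epsilon$.
\end{itemize}
\end{theorem}

In the training set two modules never share a label, and two independent modules would share one with probability about $1/K$. After training they share one with probability about $t$. Stronger inhibition in the labels thus makes coincidences more frequent.

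\subsection{Hard classification}

In the hard task, all visible layers start from the same mixture and the machine runs for $T$ sweeps. A \emph{read-out} assigns one label to the trajectory of a module, by the same rule for all modules; an example is the index of the largest final hidden activation. A run succeeds if the $L$ labels read out are the $L$ constituents of the mixture, in any order.

\begin{corollary}\label{cor:dynamics}
Under the assumptions of Theorem~\ref{thm:log} with $\epsilon=1$, and with $\delta_1$ small enough, there is $C=C(m,t,L)$ such that the trained machine satisfies, for every mixture, every read-out and every $T$,
\[
\Pr(\text{success})\le\frac{L!}{L^L}+C\ln K\sqrt{\frac TN}.
\]
\end{corollary}

The first term, which equals $2/9$ for $L=3$, is the most that identical modules can achieve without communicating.

\section{Conclusions}

For nearly orthogonal archetypes at low load, the likelihood justifies the Hebbian weights of the modular HM, on both classification tasks. It does not justify the antagonistic coupling. A macroscopic coupling appears only when the labels violate a Bell inequality, and for the labels of \cite{ALR} it is then weaker than the one they encode. Strictly below the threshold, the best-fitting machine pairs its modules in staggered states, and for $o(N/\ln^2K)$ sweeps it disentangles no better than independent modules can.

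The mechanism relies on the sign symmetry of each module, so hidden biases or rectified hidden neurons may change the answer. We have not treated those variants, couplings that depend on the hidden index, or loads beyond a small constant. It would also be useful to know how long a contrastive-divergence chain must be before it inherits the behaviour described here.

\appendix

\section{Partition function and entropy}\label{app:A}

Let $F(\sigma,y)$ be the exponent in \eqref{eq:model}. Completing the square in $y$ gives
\begin{equation}\label{eq:Z}
Z(W,X)=(\det X)^{-K/2}\sum_\sigma e^{\max_yF(\sigma,y)},\qquad
\max_yF(\sigma,y)=\frac N2\sum_{a,b}(X^{-1})_{ab}\,u^a\cdot u^b.
\end{equation}
Replacing the maximum by the value at any fixed $y$, and summing over $\sigma$, we obtain
\begin{equation}\label{eq:Zlower}
\frac1N\ln Z\ge\frac1N\sum_{a,i}\ln2\cosh\bigl((W^ay^a)_i\bigr)-\frac12\sum_{a,b}X_{ab}\,y^a\cdot y^b-\frac K{2N}\ln\det X.
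\end{equation}
We write $H$ for entropy: relative to the reference measure of Section~\ref{sec:model} for laws of one or more modules, and Shannon entropy for discrete variables. We use its standard properties \cite{CT} freely. The next lemma collects classical facts about exponential families \cite{Brown}.

\begin{lemma}\label{lem:basic}
The loss $\cL$ is strictly convex. Suppose that it has a minimiser. Then:
\begin{itemize}
\item[(a)] The flow \eqref{eq:flow} converges to it from every initial condition. The law $\hat\cP$ has moments $(B^a)_a$ and $R$, and $H(\hat\cP)=N\min\cL$.
\item[(b)] Every law $\tilde\cP$ with a density and with moments $(B^a)_a$ and $\tilde R$ satisfies
\begin{equation}\label{eq:gibbs}
\frac N2\tr\bigl(\hat X(R-\tilde R)\bigr)\le H(\hat\cP)-H(\tilde\cP).
\end{equation}
\item[(c)] If the $B^a$ are equal and $R=R_t$, the minimiser is invariant under permutations of the modules. If $R=I$, then $\hat X$ is diagonal.
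\end{itemize}
\end{lemma}

\begin{proof}
Up to constant factors, the Hessian of $\ln Z$ is the covariance matrix of the functions $\sigma_i^ay_\mu^a$ and $y^a\cdot y^b$, $a\le b$. No nontrivial linear combination of these is constant, which gives strict convexity. Since $Z\ge(\det X)^{-K/2}$, the sublevel sets of $\cL$ are closed in the ambient space. A closed convex function with a unique minimiser has bounded sublevel sets, so they are compact and the gradient flow converges. The vanishing of the gradient is the matching of moments, and it gives $H(\hat\cP)=-\E_{\hat\cP}\ln\hat\cP=N\min\cL$. Next,
\[
0\le D_{KL}(\tilde\cP\|\hat\cP)=-H(\tilde\cP)+H(\hat\cP)+\frac N2\tr\bigl(\hat X(\tilde R-R)\bigr),
\]
which is (b). Finally, the unique minimiser inherits every symmetry of $\cL$. Permutations give the first part of (c). Reversing $(\sigma^a,y^a)$ shows that $Z$ is unchanged when all $X_{ab}$ with $b\ne a$ change sign. For $R=I$ the same is true of $\cL$, which gives the second part.
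\end{proof}

\section{Proofs}\label{app:B}

We start with three auxiliary lemmas. We shall often use that, for $c\ne0$,
\begin{equation}\label{eq:concave}
x\mapsto\ln\cosh(c\sqrt x)\quad\text{is strictly concave on }[0,\infty),
\end{equation}
which holds because $\tanh(x)/x$ decreases strictly on $(0,\infty)$.

\begin{lemma}[The reduced problem]\label{lem:reduced}
Let $(m,R)$ be admissible. There are $c^*\in(0,\infty)^L$, $X^*\succ0$ and a finitely supported law $\nu$ on the maximisers of $\phi_{c^*,X^*}$ such that
\begin{equation}\label{eq:certificate}
\E_\nu[vv^{\mathsf T}]=R,\qquad\E_\nu[v_a\tanh(c_a^*v_a)]=m\quad\text{for all }a.
\end{equation}
For any triple with these properties, $(c^*,X^*)$ is the unique minimiser of $\ell$, and
\begin{equation}\label{eq:psi}
\ell^*=\sum_a\psi_a(c^*_a),\qquad\text{where}\quad\psi_a(w):=\E_\nu\ln2\cosh(wv_a)-mw.
\end{equation}
Moreover $\psi_a''>0$ and $\psi_a'(c_a^*)=0$.
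\end{lemma}

\begin{proof}
Regard $\ell$ as a lower semicontinuous convex function of $c$ and of a symmetric matrix $X$. It equals $+\infty$ unless $X\succeq0$. Averaging $\phi_{c,X}$ over the random vector in the definition of admissibility gives $\ell\ge\sum_a|c_a|(\E|v_a|-m)$. Taking $v=0$ gives $\ell\ge-m\sum_a|c_a|+\frac12\tr(XR)$. Hence the sublevel sets are compact and a minimiser $(c^*,X^*)$ exists.

If $c_a^*<0$, changing its sign lowers $\ell$. If $c_a^*=0$, replace it by $m$ and add $m^2$ to $X^*_{aa}$. The supremum in \eqref{eq:reduced} does not increase, since $\ln\cosh x\le x^2/2$, and the other terms decrease by $m^2/2$. So every $c_a^*$ is positive, and finiteness of the supremum forces $X^*\succ0$.

Near $(c^*,X^*)$ the supremum can be restricted to a fixed ball. By Danskin's theorem, its subdifferential is the convex hull of the gradients $\nabla_{c,X}\phi_{c,X}(v)$ at the maximisers $v$. The condition $0\in\partial\ell(c^*,X^*)$ is then \eqref{eq:certificate}.

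Now take any triple as in the statement. The claims about $\psi_a'$ and $\psi_a''$ follow from \eqref{eq:certificate}. Averaging $\phi_{c,X}$ over $\nu$ gives, for every $(c,X)$,
\[
\ell(c,X)\ge\sum_a\psi_a(c_a)\ge\sum_a\psi_a(c_a^*)=\ell(c^*,X^*).
\]
Equality requires $c=c^*$, and also that every $v$ in the support of $\nu$ maximise $\phi_{c^*,X}$. Stationarity in $v$ then gives $Xv=X^*v$. These vectors span $\R^L$ because $R\succ0$, so $X=X^*$.
\end{proof}

\begin{lemma}[Frustrated maximisers]\label{lem:max}
Let $L=2n+1\ge3$ and $c,p,q>0$, and suppose that
\[
\phi(v)=\sum_a\ln2\cosh(cv_a)-\frac p2|v|^2-\frac q2\Bigl(\sum_av_a\Bigr)^2
\]
has a nonzero maximiser. Then the maximiser is unique up to permutations and a global sign. Choose the sign so that $\Sigma:=\sum_av_a\ge0$. Then $\Sigma>0$, and $v$ has $n+1$ entries equal to $v_+$ and $n$ entries equal to $-v_-$, where $0<v_+<v_-$.
\end{lemma}

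\begin{proof}
If $c^2\le p$, the origin is the only maximiser. Hence $c^2>p$, and the vectors $(\epsilon,-\epsilon,0,\dots,0)$ show that the origin is not a maximiser. The odd function $\chi(x):=c\tanh(cx)-px$ is positive on an interval $(0,x_0)$ and negative on $(x_0,\infty)$. Let $v$ be a maximiser with $\Sigma\ge0$. Stationarity gives $\chi(v_a)=q\Sigma$ for every $a$.

\emph{There are at most two values.} Suppose that three entries $x_1,x_2,x_3$ are distinct, and let $\Pi(z):=\prod_j(z-x_j)$. For small real $\tau$, replace them by the roots $x_j(\tau)$ of $\Pi(z)=\tau$. This preserves their sum $e$ and the sum of their squares, so $\phi$ varies only through $\prod_j\cosh(cx_j)$. We have
\[
4\prod_j\cosh(cx_j)=\cosh(ce)+\sum_jf(x_j),\qquad f(z):=\cosh\bigl(c(2z-e)\bigr).
\]
On a large circle,
\[
\frac d{d\tau}\sum_jf(x_j(\tau))=\sum_j\frac{f'(x_j(\tau))}{\Pi'(x_j(\tau))}=\frac1{2\pi i}\oint\frac{f'(z)\,dz}{\Pi(z)-\tau}.
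\]
The second derivative at $\tau=0$ is therefore $\frac1{2\pi i}\oint f'/\Pi^2$. This is the divided difference of $f'$ at the six nodes $x_1,x_1,x_2,x_2,x_3,x_3$. It equals $f^{(6)}(\zeta)/5!$ for some real $\zeta$, and so it is positive. This contradicts maximality.

\emph{Signs.} No entry vanishes, for otherwise $\Sigma=0$ and $v$ would have positive, negative and zero entries. The entries are not all positive, since reversing one would reduce $|\Sigma|$. So $v$ has $k\ge1$ entries $v_+>0$ and $k'=L-k\ge1$ entries $-v_-<0$. If $\Sigma=0$, then $v_+=v_-=x_0$ and $k=k'$, which is impossible for odd $L$. Thus $\Sigma>0$ and $\chi(v_+)>0>\chi(v_-)$. This gives $v_+<v_-$, and hence $k>k'$. Reversing a positive entry cannot reduce $|\Sigma|$, so $v_+\ge\Sigma$.

\emph{The multiplicities are balanced.} With $d^2:=|v|^2/L-\Sigma^2/L^2$,
\begin{equation}\label{eq:twopoint}
v_+=d\sqrt{k'/k}+\Sigma/L,\qquad v_-=d\sqrt{k/k'}-\Sigma/L.
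\end{equation}
Suppose that $k>n+1$. Define $\tilde v_\pm$ by \eqref{eq:twopoint} with multiplicities $(n+1,n)$. The resulting vector has the same sum and norm as $v$, and $\tilde v_+>v_+$, $\tilde v_-<v_-$. Also $\tilde v_->\tilde v_+$, since otherwise $\Sigma=(n+1)\tilde v_+-n\tilde v_-\ge\tilde v_+>\Sigma$. The squares of the new entries therefore lie strictly between $v_+^2$ and $v_-^2$, and their sum is unchanged. The function \eqref{eq:concave} lies strictly above its chord on this interval, so $\phi$ has increased. Hence $k=n+1$.

\emph{Uniqueness.} On vectors of this shape, put $x=v_+^2$ and $x'=v_-^2$. Then $\phi$ is an affine function of $(x,x')$ plus
\[
(n+1)\ln\cosh(c\sqrt x)+n\ln\cosh(c\sqrt{x'})+qn(n+1)\sqrt{xx'},
\]
which is strictly concave.
\end{proof}

The third lemma is a weak form of the theorem of Friedgut, Kalai and Naor \cite{FKN}. We include the short proof.

\begin{lemma}\label{lem:fkn}
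For $y\in\R^K$ let $e:=\E_s(|s\cdot y|-1)^2$. Then $|y-J(y)|^2\le C(e+\sqrt e)$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Put $Y=s\cdot y$. The triangle inequality in $L^2$ gives $\bigl||y|-1\bigr|\le\sqrt e$. If $e\ge1/4$, then $|y-J(y)|\le2+\sqrt e\le5\sqrt e$. Otherwise $1/2\le|y|\le3/2$, and the Cauchy--Schwarz and Khintchine inequalities give
\[
2|y|^2\bigl(|y|^2-\|y\|_\infty^2\bigr)\le2\Bigl(|y|^4-\sum_\mu y_\mu^4\Bigr)=\operatorname{Var}(Y^2)\le\E(Y^2-1)^2\le\sqrt{e\,\E(|Y|+1)^6}\le C\sqrt e.
\]
It remains to note that $|y-J(y)|^2=|y|^2-\|y\|_\infty^2+(\|y\|_\infty-1)^2\le3(|y|^2-\|y\|_\infty^2)+2e$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:universal}}

We build a law with modified label correlations and nearly the same entropy as $\hat\cP$. The tool is the Gaussian test channel of rate-distortion theory \cite{CT}; Gaussian observations are used in a similar way to decompose Gibbs measures in \cite{Eldan}.

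\medskip\noindent\textbf{Step 1: correlated copies of one module.}
Let $\cM$ be a one-module marginal of $\hat\cP$ with the largest entropy, so that $H(\hat\cP)\le LH(\cM)$. These entropies are finite, because the hidden layers are Gaussian given $\sigma$. For $(\sigma,y)\sim\cM$ we have $\E[\sigma y^{\mathsf T}]=B$ and $\E|y|^2=1$. Put $\rho:=1-\gamma/2$ and $U:=y+\zeta$, where $\zeta$ is an independent centred Gaussian vector with covariance $\frac{1-\rho}{\rho K}I$. The capacity bound for the Gaussian channel gives
\[
I\bigl((\sigma,y);U\bigr)\le\frac K2\ln\frac1{1-\rho}=\frac K2\ln\frac2\gamma .
\]
Since the conditional mean is the best predictor,
\[
\rho':=\E\bigl|\E[y\mid U]\bigr|^2\ge1-\E|y-\rho U|^2=\rho.
\]
Draw $U$, and then draw $L$ independent samples $(\sigma^a,y^a)$ from the conditional law of $(\sigma,y)$ given $U$. Each has law $\cM$, and $\E[y^a\cdot y^b]=\rho'$ for $a\ne b$. Multiply the $a$-th sample by $s_a$, where $s$ is an independent random sign vector, and call the resulting law $\tilde\cP$. It has moments $\tilde B^a=B$, $\tilde R_{aa}=1$ and $\tilde R_{ab}=\rho'\E[s_as_b]$. Conditioning on $(U,s)$ can only lower the entropy, so
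\begin{equation}\label{eq:cost}
H(\tilde\cP)\ge L\Bigl(H(\cM)-\frac K2\ln\frac2\gamma\Bigr)\ge H(\hat\cP)-\frac{LK}2\ln\frac2\gamma .
\end{equation}

\medskip\noindent\textbf{Step 2: choice of the signs.}
Fix $a\ne b$ with $\hat X_{ab}\ne0$. Let $R''\in\CUT$ be the correlation matrix of fair signs that are independent except for the relation $s_b=-\operatorname{sign}(\hat X_{ab})s_a$. Choose the law of $s$ so that
\[
\E[ss^{\mathsf T}]=\frac{1-\gamma}{\rho'}R'+\frac\gamma{2\rho'}R''+\Bigl(1-\frac\rho{\rho'}\Bigr)I.
\]
This is possible because the right side is a convex combination of points of $\CUT$. Off the diagonal, $R-\tilde R=-\frac\gamma2R''$. By \eqref{eq:gibbs} and \eqref{eq:cost}, $\frac{N\gamma}2|\hat X_{ab}|\le\frac{LK}2\ln\frac2\gamma$, which is the first bound.

\medskip\noindent\textbf{Step 3: the diagonal.}
Under $\hat\cP$, put $h:=\hat W^ay^a$ and $\tau_i:=\tanh h_i$. Integration by parts gives $\E[y^a\cdot\nabla_{y^a}F]=-K$, that is,
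\[
N\sum_b\hat X_{ab}R_{ab}=K+\E[\tau\cdot h]\ge\E|\tau|^2.
\]
On the other hand $B=\E[\tau(y^a)^{\mathsf T}]$, so $\|B\|_*\le\E[|\tau||y^a|]\le(\E|\tau|^2)^{1/2}$. Since $R_{aa}=1$ and $|R_{ab}|\le1$, the second bound follows.\qed

\subsection*{Proof of Theorem~\ref{thm:hebb}}

Take $(c^*,X^*,\nu)$ from Lemma~\ref{lem:reduced}, and write $\phi_*:=\phi_{c^*,X^*}$. Constants depend only on $(m,R)$, and $\delta$ is taken small.

\medskip\noindent\textbf{Step 1: an upper bound on the loss.}
We compare site by site with a Curie--Weiss model, as is done for the HM at low load \cite{Koch,BGP}. Take $W^a=c_a^*\Xi$ and $X=(1+2\delta)X^*$, and let $h_i:=((\Xi y^a)_i)_a\in\R^L$. By \eqref{eq:regular} and $X^*\succ0$,
\[
\sum_ih_i^{\mathsf T}X^*h_i\le(1+\delta)N\sum_{a,b}X^*_{ab}\,y^a\cdot y^b.
\]
Consequently
\[
\sum_\sigma e^{F(\sigma,y)}\le\exp\Bigl(\sum_i\phi_*(h_i)-\frac{\delta N}2\sum_{a,b}X^*_{ab}\,y^a\cdot y^b\Bigr),
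\]
and so $Z\le e^{N\max\phi_*}(\delta^L\det X^*)^{-K/2}$. Inserting this in \eqref{eq:loss} and using \eqref{eq:regular} again,
\begin{equation}\label{eq:upper}
\inf\cL\le\ell^*+C\bar\delta.
\end{equation}

\medskip\noindent\textbf{Step 2: a lower bound for arbitrary parameters.}
For any $(W,X)$ put $\omega^a_{i\mu}:=W^a_{i\mu}\xi_i^\mu$, and let $\langle\cdot\rangle$ be the average over $(i,\mu)$. Define
\[
D:=\sum_a\bigl\langle\psi_a(\omega^a)-\psi_a(c_a^*)\bigr\rangle,\qquad
e_W:=\sum_a\langle|\omega^a-c^*_a|\rangle,\qquad\Omega:=\sum_a\langle|\omega^a|\rangle.
\]
By Lemma~\ref{lem:reduced}, $\psi_a(w)-\psi_a(c_a^*)\ge C^{-1}\min(|w-c_a^*|^2,|w-c_a^*|)$. Hence
\begin{equation}\label{eq:eW}
e_W\le C(D+\sqrt D),\qquad\Omega\le C(1+D).
\end{equation}
Let $\Gamma$ be any $L\times L$ matrix and put $v':=v+\Gamma v$. Apply \eqref{eq:Zlower} at $y^a=v'_ae_\mu$, and average over $\mu$ and $v\sim\nu$. The data term obeys $N^{-1}\tr((W^a)^{\mathsf T}B^a)\le\langle m\omega^a+\delta|\omega^a|\rangle$, so
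\begin{equation}\label{eq:master}
\cL\ge\sum_a\bigl\langle\E_\nu\ln2\cosh(\omega^av'_a)-m\omega^a\bigr\rangle-\delta\Omega
+\frac12\tr\bigl(X(R-\E_\nu[v'v'^{\mathsf T}])\bigr)-\frac K{2N}\ln\det X.
\end{equation}
The last term is at least $-\frac\delta2\tr X$. We use \eqref{eq:master} with three choices of $\Gamma$.

\medskip\noindent\textbf{Step 3: existence and the weights.}
Let $r_0>0$ be the least eigenvalue of $R$, and take $\Gamma=-(\delta/r_0)I$. The trace term in \eqref{eq:master} is then at least $\frac\delta2\tr X$. The first sum is at least $\ell^*+D-\delta\Omega/r_0$, because $\ln\cosh$ is $1$-Lipschitz and $\E_\nu|v_a|\le1$. By \eqref{eq:eW},
\begin{equation}\label{eq:lower}
\cL\ge\ell^*+D/2-C\delta.
\end{equation}
The choice $\Gamma=-I$ gives
\begin{equation}\label{eq:barrier}
\cL\ge-2\Omega+\frac{r_0}2\tr X-\frac K{2N}\ln\det X.
\end{equation}
On a sublevel set of $\cL$, \eqref{eq:lower} bounds $W$, and then \eqref{eq:barrier} confines the eigenvalues of $X$ to a compact subset of $(0,\infty)$. So a minimiser exists, and it is unique by Lemma~\ref{lem:basic}. At the minimiser, \eqref{eq:upper}, \eqref{eq:eW}, \eqref{eq:lower} and \eqref{eq:barrier} give
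\begin{equation}\label{eq:apriori}
|\cL-\ell^*|\le C\bar\delta,\qquad e_W\le C\sqrt{\bar\delta},\qquad\Omega\le C,\qquad\tr\hat X\le C.
\end{equation}

\medskip\noindent\textbf{Step 4: the coupling.}
We stay at the minimiser and put $\Delta:=\hat X-X^*$, so that $\|\Delta\|\le C$. The function $k(w,x):=\ln2\cosh(wx)$ satisfies $|\partial_w\partial_xk|\le2$. Therefore
\[
k(\omega,v_a')\ge k(\omega,v_a)+k(c_a^*,v_a')-k(c_a^*,v_a)-2|\omega-c_a^*|\,|v_a'-v_a|.
\]
Insert this in \eqref{eq:master}, split $\hat X=X^*+\Delta$, and use $D\ge0$ and \eqref{eq:apriori}. We get
\[
\cL\ge\ell^*+\E_\nu\bigl[\phi_*(v')-\phi_*(v)\bigr]-\tr(\Delta\Gamma R)-C\|\Gamma\|^2-Ce_W\|\Gamma\|-C\delta.
\]
The gradient of $\phi_*$ vanishes on the support of $\nu$ and its Hessian is bounded, so the expectation is at least $-C\|\Gamma\|^2$. With $\Gamma=-\tau\Delta R^{-1}$ and $\tau>0$, this gives
\[
(\tau-C\tau^2)\|\Delta\|^2\le C\tau e_W\|\Delta\|+C\bar\delta.
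\]
Taking for $\tau$ a small constant yields $\|\Delta\|\le C\sqrt{\bar\delta}$. This proves (i).

\medskip\noindent\textbf{Step 5: the criterion.}
Admissibility implies $m<1$. Suppose that $R\in\CUT$, and let $c=\artanh m$. By \eqref{eq:concave}, the function $\ln\cosh(cx)-mcx^2/2$ is maximal exactly at $x=\pm1$. So $c^*=c\one$, $X^*=mcI$ and any law of signs with correlations $R$ form a triple as in Lemma~\ref{lem:reduced}, and this identifies the minimiser.

Conversely, suppose that $X^*$ is diagonal. Then $\phi_*$ is a sum of strictly concave functions of the variables $v_a^2$, so each $v_a^2$ is constant on the set of maximisers. The constant is $R_{aa}=1$. Hence $\nu$ is a law of signs and $R\in\CUT$.\qed

\subsection*{Proof of Proposition~\ref{prop:data}}

For independent fair signs $s\in\{-1,+1\}^L$, the vector $v=g(\lambda)s/\kappa$ satisfies $\E[vv^{\mathsf T}]=R$ and $\E|v_a|\ge\E[s_av_a]=1/\kappa>m$. This is admissibility. Averaging over permutations replaces each $B^a$ by $L^{-1}\sum_bB^b$. The moments are therefore equal, and it suffices to check \eqref{eq:regular} before averaging.

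\emph{The archetypes.} With probability tending to one, $\|\Xi^{\mathsf T}\Xi/N-I\|_{\rm op}\le C\sqrt{K/N}+o(1)$ \cite[Thm.~4.6.1]{Vershynin}. For \eqref{eq:l1}, consider
\[
\sup_{|y|\le1}\Bigl(\frac1N\sum_i|(\Xi y)_i|-\E_s|s\cdot y|\Bigr).
\]
By symmetrisation and the contraction principle \cite[Ch.~11]{BLM}, its mean is at most $2\sqrt{K/N}$. It is a convex, $N^{-1/2}$-Lipschitz function of the entries of $\Xi$, so it exceeds its mean by $\delta/2$ with probability at most $e^{-N\delta^2/C}$ \cite[Thm.~6.10]{BLM}.

\emph{The population moments.} Let $\bar\eta^\mu$ be the mean of the $\mu$-th pool, and fix $\delta'>0$. If $A$ is large, Hoeffding's inequality and a union bound give, with probability tending to one,
\[
|\bar\eta_i^\mu-r\xi_i^\mu|\le\delta'\quad\text{and}\quad\Bigl|\frac1K\sum_{\mu'}\bar\eta_i^{\mu'}\Bigr|\le\delta'\qquad\text{for all }i,\mu.
\]
Condition on such archetypes and pools. For one item,
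\[
K\,\E[\sigma_i^ay_\mu^a]=\frac1\kappa\sum_bg_{ab}(\lambda)\,\E[\sigma_i^a\mid\mu_b=\mu].
\]
Given $\mu_b=\mu$, the other labels are within total variation $L^2/K$ of independent uniform labels. The $i$-th entries of their examples are thus within total variation $L^2/K+L\delta'$ of independent fair signs. Up to an error $C_L(\delta'+1/K)$, the conditional mean is therefore $r\xi_i^\mu$ for $b=a$ and $0$ for $b\ne a$ in the simple task. In the hard task it is, for every $b$, $r\xi_i^\mu$ times the probability that $L-1$ fair signs sum to zero. This gives the stated values of $m$, with error at most $\delta/2$ for suitable $\delta'$ and large $N$.

\emph{Sampling.} The variable $K\sigma_i^ay_\mu^a$ is bounded by $K$ and has second moment $K$. By Bernstein's inequality, its average over $P$ items deviates from its mean by more than $\delta/2$ with probability at most $2e^{-P\delta^2/(CK)}$, where we may assume $\delta\le1$. A union bound over $(a,i,\mu)$ concludes the proof.\qed

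\subsection*{Proof of Theorem~\ref{thm:phase}}

By uniqueness and permutation symmetry, $c_a^*=c$ and $X^*=pI+q\one\one^{\mathsf T}$, with $p>0$ and $p+Lq>0$. Inverting shows that $(X^*)^{-1}$ is a positive multiple of $g(\lambda^*)$, with $\lambda^*=q/(p+(L-1)q)$.

We have $\one^{\mathsf T}R\one=L(1-(L-1)t)=S^2$, and $S$ decreases strictly in $\lambda$. The equation $S=1$ reduces to $(L^2-L-1)\lambda^2-2L\lambda+1=0$, whose smaller root is $\lambda_c$. By \eqref{eq:tc}, the labels are frustrated exactly when $L$ is odd and $\lambda>\lambda_c$. Theorem~\ref{thm:hebb}(ii) now gives (i), and it gives $q\ne0$ in case (ii).

If $q<0$, no maximiser of $\phi_*$ has entries of both signs, because taking absolute values would increase $\phi_*$. Then $\E_\nu[v_av_b]\ge0$, which contradicts $t>0$. So $q>0$. Since $\E_\nu|v|^2=L$, there is a nonzero maximiser, and Lemma~\ref{lem:max} applies. Both $|v|^2$ and $(\sum_av_a)^2$ are thus constant on the support of $\nu$, and by \eqref{eq:certificate} they equal $L$ and $S^2$. Formula \eqref{eq:twopoint} gives the stated $v_\pm$. Summing the second identity of \eqref{eq:certificate} over $a$ gives the equation for $c$, whose left side increases strictly in $c$. The stationarity conditions $c\theta_+=pv_++qS$ and $c\theta_-=pv_--qS$ give
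\[
p=\frac{c(\theta_++\theta_-)}{v_++v_-},\qquad q=\frac{c(v_-\theta_+-v_+\theta_-)}{S(v_++v_-)},
\]
and \eqref{eq:lambdastar} follows.

It remains to compare $\lambda^*$ with $\lambda$. The matrix $R$ has eigenvalue $(1+\lambda)^2/\kappa^2$ on $\one^\perp$, so $Ld^2=\tr R-S^2/L=(L-1)(1+\lambda)^2/\kappa^2$. Hence
\[
v_--v_+=\frac{2d}{\sqrt{L^2-1}}-\frac{2S}L=\frac2{\kappa\sqrt L}\Bigl(\frac{1+\lambda}{\sqrt{L+1}}-1+(L-1)\lambda\Bigr)<\frac{2\sqrt L\,\lambda}\kappa.
\]
Since $\theta_+<\theta_-$, \eqref{eq:lambdastar} gives
\[
\frac1{\lambda^*}-(L-1)>\frac{2S}{v_--v_+}>\frac{S\kappa}{\sqrt L\,\lambda}=\frac1\lambda-(L-1),
\]
so $\lambda^*<\lambda$.\qed

\subsection*{Proof of Theorem~\ref{thm:log} and of Corollary~\ref{cor:dynamics}}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Keep $B$ fixed, and let $\hat\cP_{t'}$ be the trained machine for the moments $(B,R_{t'})$. We need only the three values $t'\in\{0,\,t,\,(t+t_c)/2\}$. For each of them $(m,R_{t'})$ is admissible and unfrustrated, so Theorem~\ref{thm:hebb} applies. By Lemma~\ref{lem:basic}(c), the modules of $\hat\cP_{t'}$ have a common marginal $\cM_{t'}$, the off-diagonal couplings are equal, and $\hat\cP_0=\cM_0^{\otimes L}$. Each $\cM_{t'}$ is invariant under $(\sigma,y)\mapsto(-\sigma,-y)$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $\delta\to0$ and $K\to\infty$. The plan is to compute the entropy cost
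\[
G(t'):=\frac{H(\hat\cP_0)-H(\hat\cP_{t'})}{\binom L2\ln K}
\]
and to read the coupling from its slope.

\medskip\noindent\textbf{Step 1: each module is close to a pure state.}
Let $\cM=\cM_{t'}$, $c=\artanh m$ and $h=\Xi y$. In this step and the next, expectations refer to $\cM$. Subadditivity of entropy and Theorem~\ref{thm:hebb} give
\[
H(\cM)\ge N(\ln2\cosh c-mc-C\bar\delta).
\]
We compare $\cM$ with the probability density
\[
\cM^\circ(\sigma,y):=\delta^{K/2}e^{-N\delta|y|^2/2}\prod_i\frac{e^{c\sigma_ih_i}}{2\cosh(ch_i)}.
\]
Define $V$ by $\ln\cosh(cx)=\ln\cosh c+\frac{mc}2(x^2-1)-V(x)$. By \eqref{eq:concave}, $V$ is positive except at $\pm1$. It grows quadratically, and $V''(\pm1)=c\tanh c-c^2/\cosh^2c>0$. Hence $V(x)\ge C^{-1}(|x|-1)^2$. The moments of $\cM$ and \eqref{eq:regular} give $\E|y|^2=1$, $\E[\sigma\cdot h]\ge N(m-\delta)$ and $\E|h|^2\le N(1+\delta)$. Substituting these bounds in $D_{KL}(\cM\|\cM^\circ)=-H(\cM)-\E\ln\cM^\circ$, the leading terms cancel and we are left with
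\begin{equation}\label{eq:slack}
D_{KL}(\cM\|\cM^\circ)+\sum_i\E V(h_i)\le CN\bar\delta.
\end{equation}
In particular $N^{-1}\sum_i\E|h_i|\ge1-o(1)$. By \eqref{eq:l1},
\[
\E\,\E_s(|s\cdot y|-1)^2=2-2\,\E\,\E_s|s\cdot y|=o(1).
\]
Lemma~\ref{lem:fkn} and Jensen's inequality now give
\begin{equation}\label{eq:pure}
\E|y-J(y)|^2=o(1).
\end{equation}
Let $\tau:=\E[\sigma\mid y]$. Given $y$, the spins are independent under both $\cM$ and $\cM^\circ$. The chain rule, Pinsker's inequality and \eqref{eq:slack} therefore give $\sum_i\E(\tau_i-\tanh(ch_i))^2\le CN\bar\delta$. Also $|\tanh(cx)-mx|\le C\bigl||x|-1\bigr|$, so that, by \eqref{eq:slack} again,
\begin{equation}\label{eq:tau}
\E|\tau-m\,\Xi y|^2\le CN\bar\delta.
\end{equation}
Together with \eqref{eq:pure} and \eqref{eq:regular}, this proves (ii).

\medskip\noindent\textbf{Step 2: the retrieved label is nearly uniform.}
Put $\tilde m:=\Xi^{\mathsf T}\tau/N$. By \eqref{eq:tau} and \eqref{eq:regular}, $\E|\tilde m-my|^2=o(1)$. Moreover $\E[\tilde m_\mu y_\mu]=N^{-1}\sum_i\xi_i^\mu B_{i\mu}$ is within $\delta/K$ of $m/K$. The Cauchy--Schwarz inequality gives $\sum_\mu|\E y_\mu^2-1/K|=o(1)$, and by \eqref{eq:pure} the same holds with $J(y)$ in place of $y$. Let $\mu(y)$ be the index defined by $J(y)=\pm e_{\mu(y)}$. We have shown that its law is within total variation $o(1)$ of the uniform law. Coupling it with a uniform label and applying Fano's inequality, we obtain
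\begin{equation}\label{eq:labelentropy}
H(\mu(y))\ge(1-o(1))\ln K.
\end{equation}

\medskip\noindent\textbf{Step 3: a lower bound on the entropy cost.}
The law $\cM_{t'}^{\otimes L}$ has moments $(B,I)$, since $y$ is centred. By \eqref{eq:gibbs}, $LH(\cM_{t'})\le H(\hat\cP_0)$. The data-processing inequality then gives
\[
H(\hat\cP_0)-H(\hat\cP_{t'})\ge D_{KL}\bigl(\hat\cP_{t'}\|\cM_{t'}^{\otimes L}\bigr)\ge LH(\mu(y^1))-H\bigl(\mu(y^1),\dots,\mu(y^L)\bigr).
\]
Group the modules according to their label, and let $\mathcal N$ be the number of groups. The labels are determined by the partition and by one label per group, so their joint entropy is at most $L\ln L+\E[\mathcal N]\ln K$. With \eqref{eq:labelentropy},
\[
\tbinom L2G(t')\ge L-\E\mathcal N-o(1).
\]
Consider the integer $Y:=L-\mathcal N+\sum_{a<b}J^a\cdot J^b$. A group of $k$ modules whose signs sum to $j$ contributes $k/2-1+j^2/2$ to $Y$. This is zero for a single module or an opposite pair, and positive otherwise. By \eqref{eq:pure}, $\E[J^a\cdot J^b]=-t'+o(1)$ for $a\ne b$. Hence
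\begin{equation}\label{eq:Glower}
\tbinom L2\bigl(G(t')-t'\bigr)\ge\E Y-o(1),\qquad Y\ge0.
\end{equation}

\medskip\noindent\textbf{Step 4: a matching upper bound.}
Define a law for two modules as follows. Draw $J$ from its distribution under $\cM_0$, draw two independent samples from $\cM_0(\cdot\mid J)$, and reverse the second one. Both marginals are $\cM_0$, and the mutual information of the two modules is at most $H(J)\le\ln2K$. Their hidden layers have correlation $-\rho$, where, by \eqref{eq:pure},
\[
1\ge\rho:=\E\bigl|\E[y\mid J]\bigr|^2\ge1-\E|y-J|^2=1-o(1).
\]
Put $\vartheta:=t'/(\rho t_c)$, which is at most $1$ for small $\delta$. With probability $1-\vartheta$, sample from $\hat\cP_0$. With probability $\vartheta$, choose $\lfloor L/2\rfloor$ disjoint pairs of modules uniformly, and sample independently each pair from the law just defined and any remaining module from $\cM_0$. A given pair is selected with probability $\vartheta t_c$, by \eqref{eq:tc}, so this mixture has moments $(B,R_{t'})$. By concavity its entropy is at least $H(\hat\cP_0)-\vartheta\lfloor L/2\rfloor\ln2K$, and by \eqref{eq:gibbs} it is at most $H(\hat\cP_{t'})$. Thus $G(t')\le t'+o(1)$. Combining this with \eqref{eq:Glower},
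\begin{equation}\label{eq:G}
G(t')=t'+o(1),\qquad\E Y=o(1).
\end{equation}
The second relation shows that $Y=0$ with probability $1-o(1)$. On that event $-J^a\cdot J^b$ is the indicator of $\{J^a=-J^b\}$. This proves (iii).

\medskip\noindent\textbf{Step 5: the coupling.}
Evaluate the loss for $R_{t'}$ at the minimiser for $R_t$. Lemma~\ref{lem:basic}(a) gives $H(\hat\cP_{t'})\le H(\hat\cP_t)-(t'-t)\binom L2N\hat q$, that is,
\[
G(t')\ge G(t)+(t'-t)\frac{N\hat q}{\ln K}.
\]
By \eqref{eq:G}, the choice $t'=0$ gives $N\hat q/\ln K\ge1-o(1)$, and the choice $t'=(t+t_c)/2$ gives $N\hat q/\ln K\le1+o(1)$. This proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dynamics}]
Let $X^\circ$ be the diagonal part of $\hat X$. By Theorem~\ref{thm:hebb}, the eigenvalues of both matrices lie in a fixed compact subset of $(0,\infty)$. By \eqref{eq:loss} and \eqref{eq:apriori}, $\ln Z(\hat W,\hat X)\le CN$. Keeping a single term of the sum in \eqref{eq:Z} shows that $\sum_a|u^a|^2\le C$ for \emph{every} configuration $\sigma$.

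Compare the Gibbs chains of $(\hat W,\hat X)$ and $(\hat W,X^\circ)$, started from the same mixture. Their visible updates coincide. Their hidden updates are Gaussian, with relative entropy at most
\[
C\Bigl(N\sum_a|u^a|^2+K\Bigr)\hat q^2\le C\frac{\ln^2K}N.
\]
By the chain rule and Pinsker's inequality, the laws of the two trajectories of $T$ sweeps are within total variation $C\ln K\sqrt{T/N}$.

In the second chain the modules are independent. They have the same parameters, by Lemma~\ref{lem:basic}(c), and the same initial state, so their read-outs are independent with a common law $(\pi_\mu)$. If the mixture has constituents $\mu_1,\dots,\mu_L$, this chain succeeds with probability $L!\prod_a\pi_{\mu_a}$. By the inequality of arithmetic and geometric means, this is at most $L!/L^L$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Hopfield} J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA}, 79:2554--2558, 1982.

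\bibitem{AHS} D.~H. Ackley, G.~E. Hinton, and T.~J. Sejnowski. A learning algorithm for Boltzmann machines. \emph{Cognitive Science}, 9:147--169, 1985.

\bibitem{Barra} A. Barra, A. Bernacchia, E. Santucci, and P. Contucci. On the equivalence of Hopfield networks and Boltzmann machines. \emph{Neural Networks}, 34:1--9, 2012.

\bibitem{Leonelli} F.~E. Leonelli, E. Agliari, L. Albanese, and A. Barra. On the effective initialisation for restricted Boltzmann machines via duality with Hopfield model. \emph{Neural Networks}, 143:314--326, 2021.

\bibitem{Alemanno} F. Alemanno, M. Aquaro, I. Kanter, A. Barra, and E. Agliari. Supervised Hebbian learning. \emph{Europhysics Letters}, 141:11001, 2023.

\bibitem{Hinton} G.~E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation}, 14:1771--1800, 2002.

\bibitem{DFS} A. Decelle, C. Furtlehner, and B. Seoane. Equilibrium and non-equilibrium regimes in the learning of restricted Boltzmann machines. In \emph{Advances in Neural Information Processing Systems 34}, 2021.

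\bibitem{CMS} S. Cocco, R. Monasson, and V. Sessak. High-dimensional inference with the generalized Hopfield model: principal component analysis and corrections. \emph{Physical Review E}, 83:051123, 2011.

\bibitem{DF} A. Decelle and C. Furtlehner. Exact training of restricted Boltzmann machines on intrinsically low dimensional data. \emph{Physical Review Letters}, 127:158303, 2021.

\bibitem{Tulinski} T. Tulinski, S. Cocco, R. Monasson, and J. Fernandez-de-Cossio-Diaz. Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031, 2026.

\bibitem{FV} M. Fedele and C. Vernia. Inverse problem for multi-species mean field models in the low temperature phase. arXiv:1701.04040, 2017.

\bibitem{Ballesteros} M. Ballesteros, G. Franco Cordova, F. Guillen, and G. Toth. Reconstructing the probability measure of a multi-group Curie--Weiss model with interacting groups. arXiv:2607.21662, 2026.

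\bibitem{More} E. Agliari, A. Alessandrelli, A. Barra, M.~S. Centonze, and F. Ricci-Tersenghi. Networks of Hebbian networks: more is different. \emph{Neural Networks}, 194:108181, 2026.

\bibitem{Noise} E. Agliari, A. Fachechi, and P. Duarte Mour\~ao. The beneficial role of noises for disentanglement tasks in modular Hebbian networks. \emph{Physica A}, 682:131134, 2026.

\bibitem{ALR} E. Agliari, A. Lepre, and E. Roscani. Classifications in modular restricted Boltzmann machines. arXiv:2610.08612, 2026.

\bibitem{BJS} A. Bianchi, V. Jacquier, and M. Sfragara. The Ising model on a two-community stochastic block model. arXiv:2604.20631, 2026.

\bibitem{Pitowsky} I. Pitowsky. Correlation polytopes: their geometry and complexity. \emph{Mathematical Programming}, 50:395--414, 1991.

\bibitem{DL} M.~M. Deza and M. Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.

\bibitem{Brown} L.~D. Brown. \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics, 1986.

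\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.

\bibitem{FKN} E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Advances in Applied Mathematics}, 29:427--437, 2002.

\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176:737--755, 2020.

\bibitem{Koch} H. Koch. A free energy bound for the Hopfield model. \emph{Journal of Physics A}, 26:L353--L355, 1993.

\bibitem{BGP} A. Bovier, V. Gayrard, and P. Picco. Gibbs states of the Hopfield model in the regime of perfect memory. \emph{Probability Theory and Related Fields}, 100:329--363, 1994.

\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

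\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\end{thebibliography}
\end{document}
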